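\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cond}{\operatorname{cond}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\spre}{\sigma_{\mathrm{pre}}}
\newcommand{\smid}{\sigma_{\mathrm{mid}}}
\newcommand{\spost}{\sigma_{\mathrm{post}}}

\title{Why Shortcut 2: The Hessian of ResNet\\ Beyond the Zero Initial Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li} proved that when every shortcut of a residual network skips two layers, the Hessian of the loss at zero weights has a condition number independent of the number $R$ of residual units. We extend their theorem from this single point to every point of bounded energy, and to the path that gradient descent takes out of the initial plateau. The results hold at any fixed width, with smooth nonlinearities.

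From a small Gaussian initialization and for nondegenerate data, the condition number stays bounded along this path if and only if the shortcut length $n$ is $2$. For $n=1$ it is at least of order $R$. At zero its order is $R$ or $R^2$, and we give the criterion that decides which. For $n\ge3$ we find the escape time with its exact constant, and show that a single residual unit performs the whole escape, leaving a condition number of at least $R^{1-2/n-o(1)}$. This happens for all initialization scales $\varepsilon$ with $R\varepsilon^n\ll(\log R)^{n/2-1}$, and the threshold is sharp.
\end{abstract}

\section{Introduction}

Residual networks~\citep{he} add an identity shortcut around each group of $n$ layers, and the basic design takes $n=2$. \citet{hardt} showed that in a deep linear residual network every unit can be taken close to the identity, which suggests studying the loss at small weights.

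The effect of $n$ was analyzed by \citet{li}. Their main theorem (Theorem~2 there) describes the Hessian at zero. It vanishes for $n\ge3$, is block diagonal with a depth-invariant condition number for $n=2$, and is block Toeplitz for $n=1$. They argue informally that the Toeplitz matrix becomes ill-conditioned, that the flat point for $n\ge3$ is hard to leave, and that zero is representative of the points visited in training.

Later work has approached these questions from several sides. For deep linear networks, the largest Hessian eigenvalue at minimizers grows at least linearly with depth~\citep{mulayoff,marion}. The conditioning of the Gauss--Newton part and the splitting of the spectrum are studied by \citet{zhao} and \citet{deng}. For plain networks of fixed depth, the time to leave a small initialization is logarithmic with two small layers and polynomial with more. This was found for linear networks by \citet{saxe} and \citet{jacot}, and proved up to constants for smooth nonlinear networks by \citet{rawal}. Races won by a single component are known for parallel linear pathways~\citep{shi,kim} and for tensor decomposition~\citep{ge,yarotsky}. Finally, \citet{chizat} obtains the infinite-depth limit of training for units with two layers or with Lipschitz derivatives. There the change in the network is spread over all the units.

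To our knowledge, none of these works controls both ends of the spectrum of the full Hessian during training, uniformly in depth. Nor do they determine how a growing number of composed units with $n\ge3$ leaves the plateau. An explanation of shortcut $2$ through conditioning needs both.

\section{Main results}

We strengthen the theorem of \citet{li} in three steps.

\begin{enumerate}
\item \emph{From one point to a region} (Theorem~\ref{thm:ball}). We describe the Hessian wherever the energy $\sum_r|\theta_r|^n$ is bounded, where $\theta_r$ collects the weights of unit $r$. For $n=2$, a formula gives all the eigenvalues with a total squared error that does not grow with $R$. At zero the error vanishes and the formula is that of \citet{li}.

\item \emph{The exact order for shortcut $1$} (Theorem~\ref{thm:one}). For regular data, the condition number at zero has order $R$ or, at most depths, $R^2$. For a generic linear network the first case occurs exactly when $\Sigma^{XX}-\Sigma^{YX}$ has real spectrum.

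\item \emph{From the initial point to the trajectory} (Theorem~\ref{thm:main}). For $n=2$, gradient descent escapes in logarithmic time, all units stay small, and the condition number stays near its value at zero. For $n\ge3$, the escape takes polynomial time, uses one unit out of $R$, and ends at a polynomially ill-conditioned point. Just above an explicit initialization scale, the units hardly move at all.
\end{enumerate}

\section{Model}

The columns of $X,Y\in\mathbb R^{d\times m}$ are the inputs and the labels, and $\Sigma^{XX}=XX^T/m$, $\Sigma^{YX}=YX^T/m$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values.

\begin{definition}[\citealp{li}]
A residual unit has weights $\theta=(W^1,\dots,W^n)\in\mathbb R^p$, with $W^l\in\mathbb R^{d\times d}$ and $p=nd^2$, and computes
\[
F(\theta,z)=\spost\bigl(W^n\smid(\cdots\smid(W^1\spre(z)))\bigr).
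\]
The \emph{$n$-shortcut network} with weights $w=(\theta_1,\dots,\theta_R)$, and its loss, are
\[
z_0=X,\qquad z_r=z_{r-1}+F(\theta_r,z_{r-1}),\qquad L(w)=\frac1{2m}|z_R-Y|^2 .
\]
\end{definition}

\begin{assumption}
The activations are smooth and globally Lipschitz, and $\smid(0)=\spost(0)=0$.
\end{assumption}

This assumption is in force throughout. It covers the identity, tanh, GELU and smoothed versions of ReLU, but not ReLU itself.

Let $H(w)=\nabla^2L(w)$, and call $\En(w)=\sum_r|\theta_r|^n$ the \emph{energy}. Besides $\cond H=s_1/s_{pR}$ we use the median condition number $\cond_{1/2}H=s_1/s_{\lceil pR/2\rceil}$. A lower bound on the latter also applies to $\cond H$, and to the percentile ratio measured in the experiments of \citet{li}. Put
\[
\phi=\spost'(0)\,\smid'(0)^{n-1}\spre,\qquad \Pi(\theta)=W^n\cdots W^1,\qquad P_M(\theta)=\langle M,\Pi(\theta)\rangle .
\]
With $q_r=-\partial L/\partial z_r$ the backpropagated residual, define the $d\times d$ matrices
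\[
G_r(w)=q_r\,\phi(z_{r-1})^T,\qquad G=G_r(0)=\tfrac1m(Y-X)\phi(X)^T .
\]
Positive constants $c,C$ may depend on $n$, the data and the activations. They never depend on $R$.

\section{Theoretical study}

\subsection{The Hessian at every point of bounded energy}

For $n=1$, expanding $L$ to second order shows that $H(0)$ has blocks $B$ on the diagonal, $A$ below it and $A^T$ above it. For $V,V'\in\mathbb R^{d\times d}$, and with $\odot$ the entrywise product,
\begin{equation}\label{eq:AB}
\begin{aligned}
m\langle V,AV'\rangle&=\langle V\phi(X),V'\phi(X)\rangle+\bigl\langle X-Y,\,V[\phi'(X)\odot (V'\phi(X))]\bigr\rangle,\\
m\langle V,BV'\rangle&=\langle V\phi(X),V'\phi(X)\rangle\\
&\quad+\spost''(0)\bigl\langle X-Y,\,(V\spre(X))\odot (V'\spre(X))\bigr\rangle .
\end{aligned}
\end{equation}
The first theorem is proved in Appendix~\ref{app:ball}.

\begin{theorem}\label{thm:ball}
For every $E>0$ there is $C$ such that, for all $R$ and all $w$ with $\En(w)\le E$, we have $|L(w)-L(0)|\le C\En(w)$ and the following.
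\begin{enumerate}
\item If $n\ge3$, then $s_j(H(w))\le C(\En(w)/j)^{1-2/n}$ for every $j$.
\item If $n=2$, then $\|H(w)-H(0)\|\le C|w|$. Let $\lambda_j$ be the eigenvalues of $H(w)$, and let $\hat\lambda_j$ be the numbers $\pm s_i(G_r(w))$, $i\le d$, $r\le R$, each repeated $d$ times. With both lists sorted,
\begin{equation}\label{eq:match}
\sum_{j=1}^{pR}(\lambda_j-\hat\lambda_j)^2\le C|w|^2 .
\end{equation}
\item If $n=1$, then $s_j(H(w))\le CR/j$ for every $j$. If also $A\ne0$, there are $c,E_0>0$ such that $\cond_{1/2}H(w)\ge cR$ whenever $R\ge2$ and $\En(w)\le E_0$.
\end{enumerate}
\end{theorem}

For $n\ge2$ we have $\En(w)\le|w|^n$. The theorem therefore recovers that zero is stationary of order $n-1$, that $H(0)=0$ for $n\ge3$, and that $\cond H(0)=\cond G$ for $n=2$.

The bound $E$ need not be small. For a linear network whose least squares map has positive determinant, \citet{hardt} give a global minimizer with $\|\Pi(\theta_r)\|=O(1/R)$, and it can be realized with bounded energy.

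By \eqref{eq:match}, if every $G_r(w)$ has singular values at least $2t$, then all but $C/t^2$ of the $pR$ eigenvalues have modulus in $[t,C]$. For a linear $2$-shortcut network with end-to-end matrix $W$ this is explicit. There $G_r=W_{>r}^T(\Sigma^{YX}-W\Sigma^{XX})W_{<r}^T$, where $W_{>r}$ and $W_{<r}$ are the products after and before unit $r$. If $\max_r|\theta_r|\le1$, the singular values of $G_r$ are within a factor $e^{|w|^2}$ of those of the current residual $\Sigma^{YX}-W\Sigma^{XX}$.

\subsection{Exact growth for shortcut $1$ at the zero initial point}

The Toeplitz form alone does not force ill-conditioning. The scalar linear network with $Y=2X$ has $A=0$, so its condition number is $1$ at every depth. Some genericity is needed.

\begin{definition}
Let $n=1$ and $Q=A-B$. The data are \emph{regular} if $\phi(X)$ has rank $d$, $Q$ is invertible, $T=Q^{-T}Q$ is diagonalizable over $\mathbb C$, and no eigenvalue of $T$ other than $1$ is a root of unity.
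\end{definition}

Replacing $Y$ by $Y_t=X+t(Y-X)$ with $t\ne0$ multiplies $Q$ by $t$ and leaves $T$ unchanged. The next theorem is proved in Appendix~\ref{app:one}.

\begin{theorem}\label{thm:one}
Let $n=1$ and let the data be regular. For all but finitely many $t\in\mathbb R$, the network with labels $Y_t$ satisfies the following.
\begin{enumerate}
\item If $T$ has no eigenvalue on the unit circle other than $1$, then $cR\le\cond H(0)\le CR$ for all large $R$.
\item Otherwise $\cond H(0)\ge cR^2$ for all large $R$. For each $\iota>0$, also $\cond H(0)\le C_\iota R^2$ for all $R$ outside a set of upper density at most $\iota$.
\end{enumerate}
For a linear network with $X$ of rank $d$ and Lebesgue almost every $Y$, the first conclusion holds if all eigenvalues of $\Sigma^{XX}-\Sigma^{YX}$ are real, and the second holds otherwise.
\end{theorem}

An eigenvalue of $T$ on the unit circle gives a perturbation that oscillates along the depth without decaying. Its curvature is only $O(1/R)$, which costs the extra factor of $R$.

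\subsection{Special properties of shortcut $2$ along gradient descent}

As in the experiments of \citet{li}, we start from small noise. Let $g_1,\dots,g_R$ be independent standard Gaussian vectors in $\mathbb R^p$, and set
\[
\theta_r^0=\varepsilon g_r,\qquad w^{k+1}=w^k-\eta\nabla L(w^k),\qquad k_\delta=\min\{k:L(w^k)\le L(0)-\delta\}.
\]
Both $\varepsilon$ and $\eta$ may depend on $R$. Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose $G\ne0$ and $0<\eta\le1/\|G\|$, and let
\[
\gamma=\frac{R\varepsilon^n}{(\log R)^{n/2-1}} .
\]
There is $\delta_0>0$ such that for each fixed $\delta\in(0,\delta_0]$ the following hold with probability tending to $1$ as $R\to\infty$. The constants do not depend on $\varepsilon$, $\eta$ or $\delta$.
\begin{enumerate}
\item Let $n=2$ and $\gamma\to0$. Then
\[
k_\delta=\frac{\log(\delta/(R\varepsilon^2))+O(1)}{2\log(1+\eta\|G\|)} .
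\]
For every $k\le k_\delta$ we have $\max_r|\theta_r^k|^2\le C(\log R)/R$ and, if $G$ is invertible,
\[
\cond H(w^k)\le(1+C\sqrt\delta)\cond G .
\]
\item Let $n\ge3$ and $\gamma\to0$. Then
\[
k_\delta=(1+o(1))\,\frac{n^{n/2-1}}{(n-2)\,\eta\|G\|}\,\bigl(\varepsilon\sqrt{2\log R}\bigr)^{-(n-2)} .
\]
At step $k_\delta$ one unit has $|\theta_r|^n\ge c\delta$. All other units have norm $o(1)$, and setting all of them to zero changes the output $z_R$ by $o(1)$. Moreover,
\[
\cond_{1/2}H(w^{k_\delta})\ge c\,(\delta^{1/n}/\varepsilon)^{n-2}\ge R^{1-2/n-o(1)} .
\]
\item Let $n\ge3$, $\gamma\to\infty$ and $R\varepsilon^{n+1}\to0$. Then $c\delta\le\eta k_\delta R\varepsilon^{2n-2}\le C\delta$, and $|\theta_r^k-\theta_r^0|\le(C/\gamma)|\theta_r^0|$ for all $r$ and all $k\le k_\delta$.
\end{enumerate}
\end{theorem}

Combining parts 1 and 2 with part 3 of Theorem~\ref{thm:ball}, applied at $w^0$, gives the comparison we were after.

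\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $R\varepsilon^n\to0$, let $G$ be invertible, and let $A\ne0$ if $n=1$. With probability tending to $1$,
\[
\sup_{k\le k_\delta}\cond H(w^k)\quad
\begin{cases}
\ge cR,& n=1,\\
\le(1+C\sqrt\delta)\cond G,& n=2,\\
\ge R^{1-2/n},& n\ge3 .
\end{cases}
\]
\end{corollary}

For intuition, the norm $\rho$ of a well aligned unit grows at a rate proportional to $\rho^{n-1}$. If $n=2$, all units are multiplied by comparable factors, so they share the work. If $n\ge3$, the growth blows up in finite time, and the largest well aligned unit gets there first. The factor $\sqrt{2\log R}$ is the size of the largest of $R$ Gaussian vectors. The main difficulty is to exclude ties, because the other units can perturb the leaders by much more than the initial gap between them.

Part 2 includes $\varepsilon=R^{-1/n}$. For linear activations this amounts to standard Gaussian weights with the residual multiplier $1/R$ studied by \citet{chizat}. Part 3 is a lazy regime in the sense of \citet{lazy}, and shows that the condition $\gamma\to0$ in part 2 is of the right order.

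Theorem~\ref{thm:main} follows training until the loss has fallen by a small amount independent of depth. It does not assert convergence to a global minimum. It also leaves open the window where $\gamma$ is of order one, and step sizes that grow with $R$. In parallel architectures, large steps can undo the dominance of one pathway~\citep{kim}.

\appendix
\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

The map $F$ vanishes when any one of its $n$ matrices is zero, and its Taylor expansion in $\theta$ starts with $\Pi(\theta)\phi(z)$. Hence, on bounded sets,
\begin{equation}\label{eq:taylor}
\bigl|\partial_z^i\partial_\theta^j\bigl(F(\theta,z)-\Pi(\theta)\phi(z)\bigr)\bigr|\le C|\theta|^{n+1-j}\qquad(0\le i,j\le2).
\end{equation}
Call $w$ \emph{$\Lambda$-bounded} if all $\theta_r$, all $z_r$, and the first two derivatives at $z_s$ of all maps $z_s\mapsto z_r$ with $s\le r$, have norm at most $\Lambda$. The following lemma uses the familiar low rank structure of second-order backpropagation.

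\begin{lemma}\label{lem:split}
Let $w$ be $\Lambda$-bounded. With constants depending on $\Lambda$,
\begin{equation}\label{eq:grad}
-\nabla_{\theta_r}L=\nabla P_{G_r}(\theta_r)+O(|\theta_r|^n).
\end{equation}
Moreover $H=D+K$, where $D$ is block diagonal and
\[
D_r=-\nabla^2P_{G_r}(\theta_r)+O(|\theta_r|^{n-1}),\qquad |K_{rs}|\le C|\theta_r|^{n-1}|\theta_s|^{n-1}.
\]
For every set $\I$ of units, the principal submatrix $K_\I$ satisfies $s_j(K_\I)\le CS/j$, where $S=\sum_{r\in\I}|\theta_r|^{2n-2}$.
\end{lemma}

\begin{proof}
Let $\ell_r$ be the loss as a function of $z_r$. Its gradient $-q_r$ and its Hessian are bounded. Put $F_r'=\partial_\theta F(\theta_r,z_{r-1})=O(|\theta_r|^{n-1})$. Then $-\nabla_{\theta_r}L=(F_r')^Tq_r$, and \eqref{eq:taylor} gives \eqref{eq:grad}. Let $D_r$ be the Hessian of $\theta\mapsto-\langle q_r,F(\theta,z_{r-1})\rangle$ at $\theta_r$. By the chain rule,
\begin{equation}\label{eq:blocks}
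\begin{aligned}
H_{rr}&=D_r+(F_r')^T(\nabla^2\ell_r)F_r',\\
H_{rs}&=\bigl[\partial_z\nabla_\theta\,\ell_r(z+F(\theta,z))\bigr]_{(\theta_r,z_{r-1})}\frac{\partial z_{r-1}}{\partial z_s}F_s'\qquad(r>s).
\end{aligned}
\end{equation}
The bracket is $O(|\theta_r|^{n-1})$, so the block estimates follow from \eqref{eq:taylor}. In particular $\|K_\I\|\le CS$.

Fix $k\ge1$. Give unit $r$ the mass $|\theta_r|^{2n-2}$ if $r\in\I$, and mass zero otherwise. For $i=1,\dots,k$, isolate the first unit at which the cumulative mass reaches $iS/k$. This divides $\{1,\dots,R\}$, with at most $2k$ cuts, into at most $k$ isolated units and intervals of mass at most $S/k$.

For any cut $t$, the submatrix $(K_{rs})_{r>t\ge s}$ factors through $z_t$ by \eqref{eq:blocks}, so its rank is at most $dm$. The blocks joining different pieces, together with the diagonal blocks of the isolated units, therefore form a matrix of rank at most $(4dm+p)k$. The rest of $K_\I$ is block diagonal with norm at most $CS/k$. Thus $s_{(4dm+p)k+1}(K_\I)\le CS/k$, which proves the last claim.
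\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
The Lipschitz assumption gives $|F(\theta,z)|\le C|\theta|^n(1+|z|)$, so the $z_r$ are bounded by Gronwall's inequality. On this bounded set $|\partial_z^iF|\le C|\theta|^n$ for $i\le2$. By Gronwall's inequality again, $z_r$ and the first two derivatives of $z_s\mapsto z_r$ differ from their values at $w=0$ by $O(\En(w))$. Hence $w$ is $C$-bounded, and
\begin{equation}\label{eq:near}
|L(w)-L(0)|+|G_r(w)-G|\le C\En(w).
\end{equation}
We use Weyl's inequality $s_{i+j-1}(H)\le s_i(D)+s_j(K)$.

\begin{enumerate}
\item Let $n\ge3$. We have $\|D_r\|\le C|\theta_r|^{n-2}$, and the $k$-th largest value of $|\theta_r|^n$ is at most $\En/k$. So $s_j(D)\le C(\En/j)^{1-2/n}$. Also $s_j(K)\le C\En^{2-2/n}/j\le C(\En/j)^{1-2/n}$.

\item Let $n=2$. The form $P_M$ pairs the $i$-th column of $W^2$ with the $i$-th row of $W^1$ through $M$, for each $i\le d$. Its Hessian thus consists of $d$ copies of $\left[\begin{smallmatrix}0&M^T\\M&0\end{smallmatrix}\right]$. Hence $\hat H=-\bigoplus_r\nabla^2P_{G_r}$ has eigenvalues $\hat\lambda_j$. Lemma~\ref{lem:split} gives $|H-\hat H|\le C|w|+C|w|^2\le C|w|$ in Frobenius norm. For symmetric matrices the Hoffman--Wielandt inequality states that $\sum_j(\lambda_j-\hat\lambda_j)^2\le|H-\hat H|^2$, which proves \eqref{eq:match}. By \eqref{eq:near}, $\|\hat H-H(0)\|\le C|w|^2$, which proves the other bound.

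\item Let $n=1$. Then $\|D\|\le C$ and $S=R$, so $s_j(H)\le C+CR/j\le CR/j$ for $j\le pR$. In particular the median singular value is $O(1)$. By \eqref{eq:blocks}, $H_{rs}=A+O(\En)$ for $r>s$. Take unit vectors $u,v$ with $\langle u,Av\rangle=\|A\|$. Put $u$ on each of the last $\lfloor R/2\rfloor$ units and $v$ on each of the first $\lfloor R/2\rfloor$. Pairing these two vectors through $H$ gives
\begin{equation}\label{eq:top}
\|H\|\ge\lfloor R/2\rfloor\,(\|A\|-C\En),
\end{equation}
which is at least $cR$ for small $\En$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

We use the transfer matrix method, with complex vectors. Write $H=H(0)$. Let $e_i$ be an eigenbasis of $T$ with eigenvalues $\mu_i$, so that $Qe_i=\mu_iQ^Te_i$. Call $i$ \emph{oscillating} if $|\mu_i|=1$ and $\mu_i\ne1$. Let $\Delta_R$ be the matrix whose $i$-th column is
\[
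\begin{cases}
Ae_i,&|\mu_i|<1,\\
A^Te_i,&|\mu_i|>1\text{ or }\mu_i=1,\\
(A-\mu_i^RA^T)e_i,& i\text{ oscillating}.
\end{cases}
\]
Put $\Omega=\sqrt R$ if some index is oscillating, and $\Omega=1$ otherwise.

\begin{lemma}\label{lem:small}
For large $R$, the smallest singular value of $H$ is at most $C/\Omega^2$. For each $\alpha>0$, it is at least $c_\alpha/\Omega^2$ for all large $R$ with $|\det\Delta_R|\ge\alpha$.
\end{lemma}

\begin{proof}
If $v_r=u_r-u_{r-1}$ and $u_0=u_R=0$, then $(Hv)_r=Qu_{r-1}-Q^Tu_r$. Taking $u$ supported at one index gives $|Hv|\le C|v|$. If $i$ is oscillating, take $u_r=\min(r,R-r)\mu_i^re_i$. Then $|(Hv)_r|\le|Q^Te_i|$ for all $r$, while $|v|\ge cR^{3/2}$ because $\mu_i\ne1$. This proves the upper bound.

For the lower bound, let $Hv=f$, $\tilde f_r=Q^{-T}f_r$ and $y_r=v_r+\tilde f_r$. Subtracting consecutive rows gives $f_{r+1}-f_r=Qv_r-Q^Tv_{r+1}$. These relations and the first row read
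\begin{equation}\label{eq:transfer}
y_{r+1}=Ty_r+(I-T)\tilde f_r,\qquad Q^Ty_1-A^T\sum_rv_r=0 .
\end{equation}
Define $y_{R+1}$ by the same recursion, and denote coordinates in the basis $(e_i)$ by superscripts. Then $y_{r+1}^i-y_r^i=(\mu_i-1)v_r^i$. We compute the contribution of each index $i$ to the second equation in \eqref{eq:transfer}. If $\mu_i\ne1$, the sum telescopes. Since $((\mu_i-1)Q^T+A^T)e_i=Ae_i$, the contribution is
\[
(\mu_i-1)^{-1}\bigl(y_1^iAe_i-y_{R+1}^iA^Te_i\bigr).
\]
There are four cases. In the first two we use that convolution with a summable geometric sequence is bounded on $\ell^2$.
\begin{itemize}
\item If $|\mu_i|<1$, set $x_i=y_1^i/(\mu_i-1)$. Solving forward gives $y_{R+1}^i=\mu_i^Ry_1^i+O(|f|)$ and $|y^i|\le C(|x_i|+|f|)$.
\item If $|\mu_i|>1$, set $x_i=-y_{R+1}^i/(\mu_i-1)$. Solving backward gives $y_1^i=\mu_i^{-R}y_{R+1}^i+O(|f|)$ and the same bound on $|y^i|$.
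\item If $i$ is oscillating, set $x_i=y_1^i/(\mu_i-1)$. Then $y_{r+1}^i=\mu_i^ry_1^i+O(\sqrt R|f|)$, so $|y^i|\le C(\sqrt R|x_i|+R|f|)$.
\item If $\mu_i=1$, set $x_i=-\sum_rv_r^i$. The sequence $y^i$ is constant, equal to $(\sum_r\tilde f_r^i-x_i)/R$. So $|y^i|\le C(|x_i|+|f|)$, and the contribution is $x_i(A^T-Q^T/R)e_i+O(|f|)$.
\end{itemize}
Adding the contributions gives $|(\Delta_R+O(1/R))x|\le C\Omega|f|$. The entries of $\Delta_R$ are bounded, so $|\det\Delta_R|\ge\alpha$ implies $|x|\le C_\alpha\Omega|f|$ for large $R$. Hence $|v|\le C(\Omega|x|+\Omega^2|f|)\le C_\alpha\Omega^2|f|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By \eqref{eq:AB}, the labels $Y_t$ give $A=N+tA_1$, where $N$ is symmetric positive definite. Thus $\det\Delta_R=\Psi(t,\zeta_R)$, where $\zeta_R=(\mu_i^R)_{i\text{ oscillating}}$ and $\Psi$ is a fixed polynomial with
\[
\Psi(0,\zeta)=\det N\,\det[e_1,\dots,e_{d^2}]\prod_{i\text{ oscillating}}(1-\zeta^i).
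\]
If no index is oscillating, $\Psi$ is a nonzero polynomial in $t$ alone. We discard $t=0$ and its roots.

Otherwise, let $\Gamma$ be the closed subgroup of the torus generated by $\zeta_1$. It is a finite union of cosets of a subtorus. No oscillating $\mu_i$ is a root of unity, so each coordinate $\zeta^i$ is nonconstant on each coset. Each coset therefore contains a point $\zeta$ with $\Psi(0,\zeta)\ne0$. After discarding $t=0$ and finitely many other values, $\Psi(t,\cdot)$ is a nonzero analytic function on each coset. So the Haar measure of the closed set $\{|\Psi(t,\cdot)|\le\alpha\}$ tends to $0$ with $\alpha$. By the Kronecker--Weyl theorem, $(\zeta_R)$ is equidistributed in $\Gamma$. The upper density of $\{R:|\det\Delta_R|\le\alpha\}$ therefore also tends to $0$ with $\alpha$.

In both cases $A\ne0$ for the retained $t$, since otherwise $\Psi(t,\cdot)=0$. By \eqref{eq:top} and Theorem~\ref{thm:ball}, $cR\le\|H\|\le CR$. Lemma~\ref{lem:small} now gives both conclusions.

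For a linear network put $M=\Sigma^{XX}-\Sigma^{YX}$. Then $QV=MV^T$, $Q^TV=V^TM$ and $TV=M^{-T}VM^T$. If $M$ has distinct nonzero eigenvalues, $T$ is diagonalizable and its eigenvalues are their ratios. Almost every $M$ is of this kind, and near such a matrix the eigenvalues form a submersion onto $d$ real coordinates. So for almost every $M$, two eigenvalues have equal modulus only if they are conjugate, and their ratio is then not a root of unity. Such data are regular, and have an oscillating index exactly when $M$ has a nonreal eigenvalue. The map $Y\mapsto M$ is affine and onto. Fubini's theorem on the lines $\{Y_t\}$ through $X$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $n\ge3$ the initial energy may be unbounded, so we first exploit cancellation between units. Write $\Pi_r=\Pi(\theta_r)$, $\Pi_r^0=\Pi(\theta_r^0)$ and $P=P_G$, and set
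\begin{gather*}
\omega=\max_r\Bigl|\sum_{s\le r}\Pi_s^0\Bigr|,\qquad U(w)=\sum_r|\Pi_r-\Pi_r^0|,\\
Z(w)=\sum_r|\theta_r|^{n+1}+\omega(1+\En(w)).
\end{gather*}

\begin{lemma}\label{lem:stable}
There is $c_0\in(0,1)$ such that every $w$ with $U+Z\le c_0$ is $C$-bounded and satisfies $|G_r-G|\le C(U+Z)$ and
\begin{gather}
\max_r\Bigl|\sum_{s\le r}\Pi_s^0\phi(z_{s-1})\Bigr|\le C\omega(1+\En(w)),\label{eq:abel}\\
L(0)-L(w)=\sum_r\bigl(P(\theta_r)-P(\theta_r^0)\bigr)+O(U^2+Z).\label{eq:loss}
\end{gather}
For two such points,
\begin{equation}\label{eq:two}
|G_r(w)-G_r(w')|\le C\Bigl(\sum_s|\Pi_s-\Pi_s'|+Z(w)+Z(w')\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $u_r=(z_r,\partial z_r/\partial z_0,\partial^2z_r/\partial z_0^2)$. While $|u_{r-1}-u_0|\le1/2$, \eqref{eq:taylor} gives
\[
u_r=u_{r-1}+\Phi(u_{r-1})\Pi_r+O(|\theta_r|^{n+1}),
\]
where $\Phi(u)$ is a linear map depending smoothly on $u$. The total variation of $(u_s)$ up to this index is at most $C\En$. Summation by parts therefore bounds $\sum_{s\le r}\Phi(u_{s-1})\Pi_s^0$ by $C\omega(1+\En)$, and so
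\begin{equation}\label{eq:rep}
u_r=u_0+\sum_{s\le r}\Phi(u_{s-1})(\Pi_s-\Pi_s^0)+O(Z).
\end{equation}
For small $c_0$, induction gives $|u_r-u_0|\le C(U+Z)\le1/2$ for all $r$. This also proves \eqref{eq:abel}.

Each map $z_0\mapsto z_s$ now has a local inverse whose first two derivatives at $z_s$ are bounded. Composing it with $z_0\mapsto z_r$ shows that $w$ is $C$-bounded, and that $G_r$ is a fixed Lipschitz function of $(u_{r-1},u_r,u_R)$. This bounds $G_r-G$. The first component of \eqref{eq:rep} gives $z_R-X=\sum_s(\Pi_s-\Pi_s^0)\phi(X)+O(U^2+Z)$, and \eqref{eq:loss} follows by expanding the square. For \eqref{eq:two}, subtract the two instances of \eqref{eq:rep} and apply Gronwall's inequality with the weights $C|\Pi_s'-\Pi_s^0|$, whose sum is bounded.
\end{proof}

The next two lemmas concern one unit with $n\ge3$. Define its alignment
\[
h(\theta)=\frac{nP(\theta)}{|\theta|^n},\qquad \nu=\max h=\|G\|\,n^{1-n/2}.
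\]
The value of $\nu$ follows from $P(\theta)\le\|G\|\prod_l|W^l|$ and the AM--GM inequality, with equality for aligned rank one matrices of equal norm. The function $h$ is the usual monotone quantity of a homogeneous gradient flow; see for example \citet{kumar}.

For a sequence of nonzero $\theta^k$, put $\rho_k=|\theta^k|$, $u_k=\theta^k/\rho_k$, $h_k=h(\theta^k)$ and $\tau_k=\eta\rho_k^{n-2}$. Call it a \emph{$\xi$-orbit} if each step satisfies
\[
\tau_k\le\xi,\qquad |\theta^{k+1}-\theta^k-\eta\nabla P(\theta^k)|\le\xi\eta\rho_k^{n-1}.
\]

\begin{lemma}\label{lem:orbit}
For small $\xi$, a $\xi$-orbit satisfies $|h_{k+1}-h_k|\le C\tau_k$ and
\begin{equation}\label{eq:radial}
\frac{\rho_{k+1}}{\rho_k}=1+\tau_k(h_k+O(\xi)),\qquad
\rho_{k+1}^{2-n}=\rho_k^{2-n}-(n-2)\eta(h_k+O(\xi)).
\end{equation}
If $\bar h$ is a regular value of $h$ on the unit sphere and $\xi$ is small depending on $\bar h$, then $h_k\ge\bar h$ implies $h_{k+1}\ge\bar h$.
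\end{lemma}

\begin{proof}
We have $\theta^{k+1}/\rho_k=u_k+\tau_k(\nabla P(u_k)+O(\xi))$. On the sphere, $\langle u,\nabla P(u)\rangle=h(u)$ and $\nabla h(u)=n(\nabla P(u)-h(u)u)$. Taylor expansion at $u_k$ gives \eqref{eq:radial} and
\[
h_{k+1}-h_k=\tau_k\bigl(|\nabla h(u_k)|^2/n+O(\xi)\bigr).
\]
For some $\iota>0$, $|\nabla h|$ is bounded below on $\{\bar h\le h\le\bar h+\iota\}$, so $h_k$ increases there. Above this band, one step lowers $h_k$ by at most $C\xi<\iota$.
\end{proof}

Regular values are dense by Sard's theorem. The next lemma shows, by an invariant cone argument, that few initial radii put a unit close to blow-up at a prescribed step.

\begin{lemma}\label{lem:cone}
There are a regular value $\bar h\in(\nu/2,\nu)$ and $\xi_0>0$ with the following property. Fix a unit vector $u$ with $h(u)\ge\bar h$, matrices $M_j$ with $|M_j-G|\le\xi_0$, and $a,b_1,b_2>0$ with $\eta b_2^{n-2}\le\xi_0$. Let
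\[
\theta^0=xu,\qquad \theta^{j+1}=\theta^j+\eta\nabla P_{M_j}(\theta^j).
\]
For every $k$, the set of $x\in(0,2a]$ such that $\rho_k\ge b_1$ and $\rho_j<b_2$ for all $j<k$ has Lebesgue measure at most $6a\sqrt{a/b_1}$.
\end{lemma}

\begin{proof}
At a maximizer $v$ of $h$ on the sphere, homogeneity and the optimality conditions give
\[
\nabla P(v)=\nu v,\qquad \nabla^2P(v)v=(n-1)\nu v,\qquad \nabla^2P(v)\preceq\nu I\ \text{ on }v^\perp .
\]
Given $\iota>0$, choose $\bar h$ so close to $\nu$ that every unit vector with $h\ge\bar h$ is within $\iota$ of a maximizer. Take $\xi_0\le\iota$ small enough for Lemma~\ref{lem:orbit}. As long as the norms stay below $b_2$, we have $h_j\ge\bar h$. The three relations then hold for $P_{M_j}$ at $u_j$ up to $O(\iota)$, and $u_{j+1}=u_j+O(\iota\tau_j)$.

The vector $\zeta_j=x\,\partial_x\theta^j$ obeys $\zeta_{j+1}=(I+\tau_j\nabla^2P_{M_j}(u_j))\zeta_j$, and this matrix is positive definite for small $\xi_0$. Let $\zeta_j^\parallel=\langle\zeta_j,u_j\rangle=x\,\partial_x\rho_j$, and let $\zeta_j^\perp$ be the norm of the orthogonal component. Initially $\zeta_0^\parallel=x$ and $\zeta_0^\perp=0$. If $\zeta_j^\perp\le\zeta_j^\parallel$, then
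\[
\zeta_{j+1}^\parallel\ge\bigl(1+((n-1)\nu-C\iota)\tau_j\bigr)\zeta_j^\parallel,\qquad
\zeta_{j+1}^\perp\le\bigl(1+(\nu+C\iota)\tau_j\bigr)\zeta_j^\parallel .
\]
Since $n-1\ge2$, for small $\iota$ the inequality $\zeta^\perp\le\zeta^\parallel$ persists, and
\[
\zeta_{j+1}^\parallel/\zeta_j^\parallel\ge1+1.9\nu\tau_j\ge(1+1.1\nu\tau_j)^{3/2}\ge(\rho_{j+1}/\rho_j)^{3/2}.
\]
Hence $\partial_x\rho_k\ge(\rho_k/x)^{3/2}$ on $J_k=\{x\in(0,2a]:\rho_j<b_2\text{ for }j<k\}$. By induction on $k$, $J_k$ is an interval on which $\rho_k$ increases. On the subinterval where $\rho_k\ge b_1$, the function $\rho_k^{-1/2}$ takes values in $(0,b_1^{-1/2}]$ and has derivative at most $-\frac12(2a)^{-3/2}$. This bounds its length.
\end{proof}

We will use the following standard facts about the initialization. The norm and direction of $g_r$ are independent, and $\Pr(|g_r|\ge x\sqrt{2\log R})=R^{-x^2+o(1)}$ for fixed $x>0$. With probability tending to $1$,
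\[
\max_r|g_r|\le(1+o(1))\sqrt{2\log R},\qquad \sum_r|g_r|^j\le C_jR\quad\text{for each fixed }j.
\]
The $\Pi_r^0$ are independent and centered, so Kolmogorov's maximal inequality gives $\omega=O(\sqrt R\,\varepsilon^n)$ in probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $J=\nabla^2P$, with eigenvalues $\pm s_i(G)$. Put $\lambda=1+\eta\|G\|\le2$ and $\varrho_k=\lambda^k|w^0|$. For $|w^k|\le1$, \eqref{eq:grad} and \eqref{eq:near} give
\[
\theta_r^{k+1}=(I+\eta J)\theta_r^k+O(\eta|w^k||\theta_r^k|).
\]
Note that $\eta\sum_{j<k}\varrho_j\le\varrho_k/\|G\|$. While $\varrho_k$ is below a small constant, induction gives
\begin{equation}\label{eq:share}
|\theta_r^k|\le\lambda^k|\theta_r^0|\exp\Bigl(C\eta\sum_{j<k}\varrho_j\Bigr)\le2\lambda^k|\theta_r^0| .
\end{equation}
Consequently $w^k$ differs from $((I+\eta J)^k\theta_r^0)_r$ by at most $C\eta\sum_{j<k}\lambda^{k-j}\varrho_j^2\le C\varrho_k^2$.

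By Theorem~\ref{thm:ball}, $L(0)-L(w)=\frac12\sum_r\langle\theta_r,J\theta_r\rangle+O(|w|^3)$. By the law of large numbers, $|w^0|^2=(1+o(1))pR\varepsilon^2\to0$, and at least a fraction $1/(2p)$ of it lies in the top eigenspace of $J$. The components with negative eigenvalues are not expanded by $I+\eta J$. So, while $\varrho_k$ is below a small constant,
\[
c\varrho_k^2-C|w^0|^2\le L(0)-L(w^k)\le C\varrho_k^2 .
\]
Thus $c\delta\le\varrho_{k_\delta}^2\le C\delta$, which is the formula for $k_\delta$. For $k\le k_\delta$, \eqref{eq:share} gives $|\theta_r^k|^2\le C\delta|g_r|^2/R$ and $|w^k|\le C\sqrt\delta$. By Theorem~\ref{thm:ball}, every singular value of $H(w^k)$ is then within $C\sqrt\delta$ of $[s_d(G),s_1(G)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\beta\in(0,1/(4n)]$ be a constant fixed in Step 3, and set $\kappa=\beta/20$ and
\begin{gather*}
a=\varepsilon\sqrt{2\log R},\qquad t_*=\frac{a^{2-n}}{(n-2)\nu},\\
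b=aR^\beta,\qquad b'=aR^{\beta/2},\qquad \chi=R^{-1/(2n)}.
\end{gather*}
The asserted escape time is $\eta k_\delta=(1+o(1))t_*$. Note that $t_*R\varepsilon^{2n-2}$ is a constant multiple of $\gamma$. Since $\gamma\to0$, we have $R\varepsilon^n\le R^{o(1)}$, $b\le R^{-3/(4n)+o(1)}$ and $\omega\le R^{-1/2+o(1)}$. With $\bar h$ from Lemma~\ref{lem:cone}, define the set of candidates
\[
\I=\{r:|\theta_r^0|\ge(1-\kappa)a,\ h(\theta_r^0)\ge\bar h\}.
\]
By Markov's inequality, $|\I|\le R^{2\kappa}$ with probability tending to $1$. In particular $|\I|b^n=o(\chi)$.

\medskip\noindent\emph{Step 1: units outside $\I$ are slow.}
We claim that there is a constant $\kappa'\in(0,1)$ such that every $o(1)$-orbit starting from $\theta_r^0$, $r\notin\I$, satisfies
\begin{equation}\label{eq:slow}
\rho_k\le C\rho_0\qquad\text{for }k\le\bar k=\lfloor(1+\kappa')t_*/\eta\rfloor .
\end{equation}
If $\rho_0<(1-\kappa)a$, then \eqref{eq:radial} gives $\rho_k^{2-n}\ge\rho_0^{2-n}(1-(1-\kappa)(1+\kappa')-o(1))$, so any $\kappa'\le\kappa/2$ works.

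Otherwise $h_0<\bar h$ and $(1-\kappa)a\le\rho_0\le(1+o(1))a$. For $\eta k\le t_*/2$ we have $\rho_k\le3a$, and hence $|h_k-h_0|\le C\eta k/t_*$. So $h_k\le(\bar h+\nu)/2$ during an initial time $ct_*$. Summing \eqref{eq:radial} gives, for a constant $c'>0$ and $t_*/2\le\eta k\le2t_*$,
\[
\rho_k^{2-n}\ge a^{2-n}\bigl(1+c'-\eta k/t_*-o(1)\bigr).
\]
Taking $\kappa'=\min(\kappa,c')/2$ proves \eqref{eq:slow}. Along such orbits,
\begin{equation}\label{eq:bulk}
\sum_{r\notin\I}|\Pi(\theta_r^k)-\Pi_r^0|\le Ct_*\sum_r|\theta_r^0|^{2n-2}\le C\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: the time to reach norm $b$.}
Let $k_1$ be the first step at which some unit has norm at least $b$. We show by induction that all units follow $C(\gamma+\chi)$-orbits up to step $\min(k_1,\bar k)$. If this holds up to step $k$, then all norms are at most $2b$, and Step 1 gives
\begin{equation}\label{eq:phase}
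\En(w^k)\le R^{o(1)},\qquad U(w^k)\le C\gamma+\chi,\qquad Z(w^k)\le\chi .
\end{equation}
Lemma~\ref{lem:stable} and \eqref{eq:grad} then give the orbit property for the next step. The constants of Step 1 do not depend on the orbit's error parameter, so the induction closes.

By \eqref{eq:radial} and $h\le\nu$, we have $\eta k_1\ge(1-o(1))t_*$. Conversely, fix a small $\iota>0$ such that $\nu-\iota$ is a regular value. With probability tending to $1$, some unit starts with norm at least $(1-\iota)a$ and alignment at least $\nu-\iota$. It keeps this alignment by Lemma~\ref{lem:orbit}. Positivity of $\rho_k^{2-n}$ in \eqref{eq:radial} forces $\eta\min(k_1,\bar k)\le(1+C\iota)t_*$. Therefore
\[
k_1<\bar k,\qquad \eta k_1=(1+o(1))t_* .
\]
Let $r_*$ be a unit with $|\theta_{r_*}^{k_1}|\ge b$. By \eqref{eq:slow}, $r_*\in\I$.

\medskip\noindent\emph{Step 3: decoupling the candidates.}
We use a leave-out comparison, in the spirit of propagation of chaos. Let $\bar w^k$ be gradient descent started from $w^0$ with all units of $\I$ set to zero. These units stay zero. The induction of Step 2 gives \eqref{eq:slow} and \eqref{eq:phase} for $\bar w^k$, for all $k\le\bar k$. Hence $\bar G_r^k:=G_r(\bar w^k)=G+o(1)$ uniformly. For $k\le k_1$ put
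\[
\Delta_k=\max_{r\notin\I}\frac{|\theta_r^k-\bar\theta_r^k|}{t_*|\theta_r^0|^{n-1}} .
\]
By \eqref{eq:two}, $|G_r(w^k)-\bar G_r^k|\le C(\gamma\Delta_k+\chi)$. Subtract the two updates, using \eqref{eq:grad}, \eqref{eq:slow} and $a^{n-2}\le C/t_*$. This gives
\[
\Delta_{k+1}\le\Delta_k+C(\eta/t_*)(\Delta_k+\chi).
\]
Since $\Delta_0=0$ and $\eta k_1\le2t_*$, we get $\Delta_k\le C\chi$, and so $|G_r(w^k)-\bar G_r^k|\le C\chi$.

For $r\in\I$ define the decoupled sequence
\[
\tilde\theta_r^0=\theta_r^0,\qquad \tilde\theta_r^{k+1}=\tilde\theta_r^k+\eta\nabla P_{\bar G_r^k}(\tilde\theta_r^k).
\]
Let $\rho_k,\tau_k$ refer to the true sequence $\theta_r^k$. Its alignment stays at least $\bar h>\nu/2$. So $\rho_k$ increases, and $\sum_{k<k_1}\tau_k\le(3/\nu)\log(4R^\beta)$ by \eqref{eq:radial}. As long as the relative error $\alpha_k=|\theta_r^k-\tilde\theta_r^k|/\rho_k$ is at most $1$,
\[
\alpha_{k+1}\le(1+C_1\tau_k)\alpha_k+C\chi\tau_k .
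\]
Here $C_1$ is a bound on $\|\nabla^2P_M(\theta)\|$ for $|\theta|\le2$ and $|M-G|\le1$, so it does not depend on $\beta$. Thus $\alpha_k\le C\chi R^{3C_1\beta/\nu}$. Fix $\beta=\min\{1/(4n),\nu/(12nC_1)\}$. Then
\begin{equation}\label{eq:track}
|\tilde\theta_r^k|=(1+o(1))|\theta_r^k|\qquad\text{uniformly in }r\in\I,\ k\le k_1 .
\end{equation}

\medskip\noindent\emph{Step 4: there are no ties.}
We claim that, with probability tending to $1$, $|\theta_r^{k_1}|<b'$ for all $r\ne r_*$. For $s\in\I$, let $k(s)$ be the first $k\le\bar k$ with $|\tilde\theta_s^k|\ge b/2$, or $\bar k$ if there is none. By \eqref{eq:track}, $k(r_*)\le k_1$ and $|\theta_{r_*}^{k(r_*)}|\ge b/3$. So \eqref{eq:radial} gives $\eta(k_1-k(r_*))\le Cb^{2-n}$.

Suppose $r\ne r_*$ violates the claim. Then $r\in\I$ by \eqref{eq:slow}, and by \eqref{eq:radial},
\[
|\theta_r^{k(r_*)}|^{2-n}\le(b')^{2-n}+Cb^{2-n}=(1+o(1))(b')^{2-n}.
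\]
Hence there are distinct $r,s\in\I$ with
\begin{equation}\label{eq:tie}
|\theta_r^0|\le2a,\qquad |\tilde\theta_r^{k(s)}|\ge b'/2,\qquad |\tilde\theta_r^j|<4b\ \text{ for all }j<k(s).
\end{equation}

Condition on $\I$ and on $(g_t)_{t\notin\I}$. This fixes all $\bar G_r^k$, and we may restrict to outcomes with $|\I|\le R^{2\kappa}$ and $|\bar G_r^k-G|\le\xi_0$ for $k\le\bar k$. For a given pair $r,s$, condition further on $g_s$ and on the direction of $g_r$. This fixes $k(s)$. The norm $|g_r|$ then has the chi distribution conditioned to exceed $(1-\kappa)\sqrt{2\log R}$, whose density is at most $C\sqrt{\log R}$. So $|\theta_r^0|$ has density at most $C(\log R)/a$. Lemma~\ref{lem:cone}, with $b_1=b'/2$ and $b_2=4b$, bounds the probability of \eqref{eq:tie} by $CR^{-\beta/4}\log R$. There are at most $R^{4\kappa}=R^{\beta/5}$ pairs, so a union bound proves the claim.

\medskip\noindent\emph{Step 5: one unit escapes alone.}
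Write $\theta_*=\theta_{r_*}$. Fix a small constant $\rho_*$, and let $k_2$ be the first step with $|\theta_*^k|\ge\rho_*$. We show by induction that all units follow $C\rho_*$-orbits from $k_1$ to $k_2$.

Suppose this holds up to step $k$. Then $h(\theta_*^j)\ge\bar h$ for $j\le k$, so \eqref{eq:radial} gives $\eta(k-k_1)\le Cb^{2-n}=o(t_*)$. Every other unit has norm below $b'$ at step $k_1$, and $b^{2-n}=o((b')^{2-n})$. By \eqref{eq:radial}, its norm has since changed by a factor $1+o(1)$. The bounds \eqref{eq:slow} and \eqref{eq:bulk} therefore persist, and
\begin{equation}\label{eq:rest}
\sum_{r\ne r_*}\bigl(|\Pi(\theta_r^k)-\Pi_r^0|+|\theta_r^k|^{n+1}\bigr)+\omega(1+\En(w^k))=o(1).
\end{equation}
Thus $U+Z\le C\rho_*^n$. Lemma~\ref{lem:stable} and \eqref{eq:grad} give the orbit property for the next step, which closes the induction. In particular $\eta k_2=(1+o(1))t_*$.

By \eqref{eq:loss}, $L(0)-L(w^k)=o(1)$ for $k\le k_1$, while for $k_1\le k\le k_2$,
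\[
L(0)-L(w^k)=|\theta_*^k|^n\bigl(h(\theta_*^k)/n+O(\rho_*)\bigr)+o(1).
\]
Take $\delta_0=\nu\rho_*^n/(8n)$. Then $k_1<k_\delta\le k_2$, which gives the escape time, and $|\theta_*^{k_\delta}|^n\ge c\delta$. By \eqref{eq:taylor}, \eqref{eq:abel}, \eqref{eq:rest} and $|\Pi_{r_*}^0|\le2\omega$, all partial sums of $F(\theta_s,z_{s-1})$ over $s\ne r_*$ are $o(1)$. Hence $z_{r_*-1}=X+o(1)$ and $z_R=X+F(\theta_*,X)+o(1)$. Up to $o(1)$, this is the output of the network that keeps only unit $r_*$.

\medskip\noindent\emph{Step 6: the Hessian at step $k_\delta$.}
Let $u=\theta_*/|\theta_*|$. Lemma~\ref{lem:split} and homogeneity give
\[
\|H\|\ge-\langle u,H_{r_*r_*}u\rangle=|\theta_*|^{n-2}\bigl((n-1)h(\theta_*)+O(\rho_*)\bigr)\ge c\,\delta^{1-2/n}.
\]
For a large constant $C$, the set $\I'=\{r:|g_r|\le C\}$ has at least $7R/8$ elements. It is disjoint from $\I$, so its units still have norm $O(\varepsilon)$. The matrix $H$ differs from $H_{\I'}$, padded with zeros, by a matrix of rank at most $pR/4$. By Weyl's inequality and Lemma~\ref{lem:split},
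\[
s_{\lceil pR/2\rceil}(H)\le\|D_{\I'}\|+s_{\lceil pR/4\rceil}(K_{\I'})\le C\varepsilon^{n-2}+C\varepsilon^{2n-2}.
\]
Together with $\varepsilon\le R^{-1/n+o(1)}$, this gives the bound on $\cond_{1/2}H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $S=R\varepsilon^{2n-2}$, which tends to $0$ because $2n-2\ge n+1$. Consider the steps with $t=\eta kS\le t_0$, where $t_0$ is a small constant. For these, $\eta k\max_r|\theta_r^0|^{n-2}\le C/\gamma\to0$. As long as Lemma~\ref{lem:stable} applies at the earlier steps, \eqref{eq:grad} gives
\[
|\theta_r^k-\theta_r^0|\le C\eta k|\theta_r^0|^{n-1}\le(C/\gamma)|\theta_r^0|,\qquad U(w^k)\le Ct .
\]
Also $Z(w^k)=O(R\varepsilon^{n+1}+\sqrt R\,\varepsilon^n+R^{3/2}\varepsilon^{2n})$ in probability. This is $o(1)$, since $R^{3/2}\varepsilon^{2n}\le(R\varepsilon^{n+1})^{3/2}$ for $n\ge3$. So Lemma~\ref{lem:stable} applies throughout, and $G_r=G+O(t)+o(1)$. Summing the updates gives
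\[
P(\theta_r^k)-P(\theta_r^0)=\eta k\Bigl(|\nabla P(\theta_r^0)|^2+(O(t)+o(1))|\theta_r^0|^{2n-2}\Bigr).
\]
By \eqref{eq:loss} and the law of large numbers,
\[
L(0)-L(w^k)=t\,\mathbb E|\nabla P(g_1)|^2+O(t^2)+o(1).
\]
The expectation is positive because $G\ne0$, and $t$ advances in increments $\eta S\to0$. Hence $c\delta\le\eta k_\delta S\le C\delta$ when $\delta_0$ is small.
\end{proof}

\end{document}
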